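# On the Necessity of Lipschitz Regularization for Non-Fading Gradients Towards Real Samples in Generative Adversarial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Lipschitz regularization, the gradient of the optimal discriminative function at a generated sample points to a real sample and keeps its strength along the way. We prove a converse in dimension $n\ge2$ for data-independent regularizers that ignore additive constants and grow superlinearly. The regularizer may be a hard constraint, a homogeneous penalty or a convex penalty, and the loss metrics may be any smooth, convex, strictly monotone and balanced pair. Suppose that, for every regularization weight and every target with at most $N$ real samples, some optimal discriminator has gradients that point to real samples and do not fade with distance. Then on all these targets the model has the optimal value of a Lipschitz regularized GAN, and each of its optimal discriminators is optimal for that GAN. For hard constraints and the Wasserstein loss, we also prove a stable version for fixed $n$ and $N$, and a sharp lower bound of $N(n+1)-1$ on the number of parameters. Examples show that neither requirement on the gradient can be dropped.

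**Keywords:** Lipschitz regularization, generative adversarial nets, optimal discriminative function, gradient uninformativeness, rigidity, lower bounds

## 1. Introduction

The generator of a GAN (Goodfellow et al., 2014) learns from the gradient of the discriminator at the generated samples. Zhou, Liang, Yu and Zhang (n.d.), extending Zhou et al. (2019), showed that this gradient can be unrelated to the target distribution, both without regularization and with some regularizers. They also showed that penalizing the Lipschitz constant removes the problem for a large family of loss metrics. In these Lipschitz regularized GANs (LGANs), with disjoint supports, a generated sample is joined to a real sample by a *bounding line*, along which the gradient is constant and points to the real sample.

This result leaves room for several improvements. One may look for a kernel or Sobolev penalty that gives equally good gradients and is easier to optimize. One may hope that a restricted family of networks gives them without representing the Wasserstein distance. One may also ask for better gradients, which are stronger for samples that are farther from their targets.

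In this paper, we show that these improvements are unavailable within a broad family of data-independent regularizers. We keep two qualitative features of bounding lines. The gradient should point to a real sample, and the slope towards that sample should not get weaker farther from it. Neither feature mentions the Lipschitz constant, and different samples may receive gradients of different sizes. We prove that the two features together force the model to be an LGAN.

The regularizer need not be local, invariant under motions of the space, or convex. We also need only *one* optimal discriminator with these features in each problem. The conclusion holds separately for each number $N$ of real samples, and it cannot be extended from $N$ to $N+1$.

Section 2 fixes the setting. Section 3 states the converse, its stable version and the parameter bound. Section 4 gives examples that mark its limits. Sections 5 and 6 discuss related work and conclude. The proofs are in Appendix A.

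## 2. Preliminaries

Discriminative functions are locally Lipschitz functions $f\colon\mathbb R^n\to\mathbb R$. Convergence of functions is locally uniform. We write $\|\cdot\|$ for the Euclidean norm and $B(z,R)$ for a closed ball.

### 2.1 Lipschitz Constant and Cone Envelopes

Let $\kappa(f)\in[0,\infty]$ be the Lipschitz constant of $f$. It equals the supremum of $\|\nabla f\|$ over the points of differentiability.

Let $\mathcal C_N(k)$ be the set of maxima of at most $N$ cones $x\mapsto b_i-k\|x-y_i\|$. If $\kappa(f)\le k$ and $S$ is finite, the *envelope*

$$u(x)=\max_{y\in S}\big(f(y)-k\|x-y\|\big)\tag{1}$$

is $k$-Lipschitz, equals $f$ on $S$, and satisfies $u\le f$ (McShane, 1934).

### 2.2 The Wasserstein Distance

For compactly supported probability measures $\mu,\nu$, put $\Delta_{\mu,\nu}(f)=\int f\,d\nu-\int f\,d\mu$. Kantorovich–Rubinstein duality (Villani, 2008) gives

$$W_1(\mu,\nu)=\max_{\kappa(f)\le1}\Delta_{\mu,\nu}(f).$$

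If $\nu$ is supported on at most $N$ points, Eq. (1) shows that the maximum is attained in $\mathcal C_N(1)$.

### 2.3 GANs with a General Regularizer

The discriminator minimizes

$$J(f)=L(f)+\rho\,\Omega(f),\qquad L(f)=\mathbb E_{x\sim P_g}[\phi(f(x))]+\mathbb E_{y\sim P_t}[\varphi(f(y))].\tag{2}$$

The loss metrics are convex and continuously differentiable, with

$$\phi'>0>\varphi',\qquad \phi'(a)=-\varphi'(a)\ \text{ for some }a.\tag{3}$$

This covers the four main choices of Zhou et al. (n.d.), in which $\phi(s)=\varphi(-s)$ is $s$, $\log(1+e^s)$, $s+\sqrt{s^2+1}$ or $e^s$. We call the first one the *Wasserstein loss*.

The regularizer $\Omega$ takes values in $[0,\infty]$ and does not depend on $P_g$ or $P_t$. We assume the following.

- **(R1)** $\Omega(0)=0$, and $\Omega(f+c)=\Omega(f)$ for all constants $c$.
- **(R2)** For all $M,R>0$, we have $\sup_f\{M\operatorname{osc}_{B(0,R)}f-\Omega(f)\}<\infty$. Here osc is the maximum minus the minimum.
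- **(R3)** $\Omega$ is a hard constraint (it is $0$ on a class $\mathcal F$ and $\infty$ elsewhere), or is positively homogeneous of some degree $\alpha>1$, or is convex.

Condition (R2) plays the role of the requirement $\alpha>1$ in the LGAN penalty $\kappa(f)^\alpha$. It holds, for example, for the squared norm of a Gaussian kernel taken modulo constants, and for any class of networks with a common Lipschitz bound.

Let $\overline\Omega(g)$ be the infimum of $\liminf\Omega(f_m)$ over sequences $f_m\to g$. This is the lower semicontinuous envelope of $\Omega$.

An *$N$-sample problem* is an instance of Eq. (2) in which $\rho>0$, $P_g$ has a bounded density with compact support, and $P_t$ is supported on a set $S_t$ of at most $N$ points. The weights of these points are arbitrary.

### 2.4 Guiding Gradients

**Definition 1** *Let $x\ne y$, $e=(y-x)/\|y-x\|$ and $\varepsilon\ge0$. We say that $f$ guides $x$ to $y$ with error $\varepsilon$ if the following hold.*

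- ***(D) Direction.*** *$f$ is differentiable at $x$, and $\big\|\nabla f(x)-\|\nabla f(x)\|\,e\big\|\le\varepsilon$.*
- ***(S) Strength.*** *For any two non-overlapping subsegments of $[x,y]$, the average slope of $f$ in direction $e$ on the one farther from $y$ is at least that on the nearer one, minus $\varepsilon$.*

*We call $f$ $\varepsilon$-guiding if it guides $P_g$-almost every $x$ to some $y\in S_t$ with error $\varepsilon$. When $\varepsilon=0$, we call it guiding.*

For $\varepsilon=0$, (D) says that the gradient is a nonnegative multiple of $y-x$, and (S) says that $f$ is concave on $[x,y]$. Bounding lines satisfy both. So does the profile $-\|x-y\|^2$, whose gradient is proportional to the remaining displacement.

## 3. The Necessity of Lipschitz Regularization

We first treat exact guidance, and then approximate guidance and parametric classes.

### 3.1 Exact Guidance: The Model is an LGAN

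**Theorem 2** *Let $n\ge2$ and $N\ge1$. Assume Eq. (3) and (R1)–(R3), and assume that every $N$-sample problem has a minimizer. The following are equivalent.*

*(a) Every $N$-sample problem has a guiding minimizer.*

*(b) There is a convex, nondecreasing, lower semicontinuous $h\colon[0,\infty)\to[0,\infty]$, with $h(0)=0$ and $h(k)/k\to\infty$, such that (setting $h(\infty)=\infty$)*

$$\Omega(f)\ge h(\kappa(f))\quad\text{for all }f,$$

*and every $N$-sample problem satisfies*

$$\min_f\big\{L(f)+\rho\,\Omega(f)\big\}=\min_f\big\{L(f)+\rho\,h(\kappa(f))\big\}.$$

*(c) Every minimizer $f^*$ of every $N$-sample problem is Lipschitz, and $P_g$-almost every $x$ has a $y\in S_t$ with $f^*(y)-f^*(x)=\kappa(f^*)\|y-x\|$.*

*If these statements hold for every $N$, then $h$ can be chosen so that $\overline\Omega=h\circ\kappa$.*

The implications (b) ⇒ (c) ⇒ (a) are the bounding-line results of Zhou et al. (2019; n.d.) in the present setting. The new implication is (a) ⇒ (b). It has three consequences.

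- **The discriminators are those of an LGAN.** By (b), every minimizer for $\Omega$ is a minimizer for $h\circ\kappa$.
- **The gradient cannot grow with distance.** Condition (S) allows stronger gradients at more distant samples. By (c), almost all generated samples nevertheless receive the same norm $\kappa(f^*)$.
- **The penalty $\kappa^\alpha$ is unique.** Let $\Omega$ be lower semicontinuous, homogeneous of degree $\alpha$, and finite at some nonconstant function. If (a) holds for all $N$, then $\Omega=c\,\kappa^\alpha$ with $0<c<\infty$.

The proof exploits the freedom to choose the data. Problems with one real sample show that $\Omega$ controls $\kappa$, and they produce a function that attains the permitted slope everywhere. We then choose problems whose minimizers must reproduce prescribed steep segments. Condition (D) spreads the slope of one segment to all directions around its real endpoint, and (S) carries it outwards. An induction, in which two cones are temporarily replaced by one plane, then produces every envelope of $N$ cones.

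### 3.2 Approximate Guidance: The Class Nearly Attains the Wasserstein Distance

Networks are not expected to guide exactly. For hard constraints, the conclusion survives small errors.

**Theorem 3** *For every $n\ge2$, $N\ge1$ and $\delta>0$ there is $\varepsilon>0$ with the following property. Let $\mathcal F$ be any class with $\sup_{f\in\mathcal F}\kappa(f)=1$. Suppose that every $N$-sample problem with the Wasserstein loss and the constraint $f\in\mathcal F$ has an $\varepsilon$-guiding minimizer. Then*

$$\sup_{f\in\mathcal F}\Delta_{P_g,P_t}(f)\ \ge\ W_1(P_g,P_t)-\delta R$$

*whenever $P_t$ is supported on at most $N$ points and both distributions lie in a common ball of radius $R$.*

The tolerance $\varepsilon$ does not depend on the architecture or size of $\mathcal F$. It comes from a compactness argument, so it is not explicit and may depend on $n$ and $N$.

### 3.3 A Lower Bound on the Size of the Discriminator

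**Corollary 4** *Let $n\ge2$. Let $\mathcal F$ consist of the constants and the functions $f_\theta+c$, where $\theta\in\mathbb R^p$, $c\in\mathbb R$, and $\theta\mapsto f_\theta(x)$ is locally Lipschitz for each $x$. Assume that $\mathcal F$ contains a nonconstant function and that its hard constraint satisfies (R2). If every $N$-sample problem with the Wasserstein loss has a guiding minimizer, then*

$$p\ge N(n+1)-1.$$

*The class $\mathcal C_N(1)$, together with the constants, attains this bound.*

Zhou et al. (n.d., Section 5.4) observed clean gradients with ten real images and blurred gradients with a full dataset, and suspected the discriminative function space. At the size of CIFAR-10, with $N=50{,}000$ and $n=3072$, the bound exceeds $1.5\times10^8$ parameters. It concerns exact guidance on all targets of that size, so it does not rule out a smaller network adapted to one dataset.

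## 4. The Limits of the Converse

The next examples show that the two parts of Definition 1, the number of real samples and the dimension all matter.

**Proposition 5** *Take the Wasserstein loss. Each class below defines a hard constraint that satisfies (R1)–(R3) and has $\sup_{\mathcal F}\kappa=1$.*

1. ***Direction alone.*** *Let $0<\varepsilon\le1$, $G(s)=(1-\varepsilon)s+\varepsilon\tanh s$, and $\mathcal F=\{G\circ u+c:\kappa(u)\le1,\ c\in\mathbb R\}$. Every problem has a minimizer that satisfies (D) exactly and (S) with error $\varepsilon$. Statement (b) fails for every $N$.*
2. ***Strength alone.*** *Let $n\ge2$, $0<\varepsilon<1$, $A=\operatorname{diag}(1,\dots,1,1-\varepsilon)$, and $\mathcal F=\{f:|f(x)-f(y)|\le\|A(x-y)\|\text{ for all }x,y\}$. Every problem has a minimizer that satisfies (S) exactly. Statement (b) fails for every $N$.*
3. ***The number of real samples.*** *Let $\mathcal F$ consist of $\mathcal C_N(1)$ and the constants. Statement (a) holds for $N$, and (b) fails for $N+1$.*
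4. ***The dimension.*** *Let $n=1$ and $\mathcal F=\{f:-\tfrac12\le f'\le1\text{ a.e.}\}$. For every $N$, statement (a) holds and (b) fails.*

The first example shows how far the pointing property does extend. A Lipschitz discriminator followed by a saturating output function still sends samples straight to real samples, and the price is a gradient that can fade. The second is a variant of the example with a non-Euclidean norm in Zhou et al. (n.d., Appendix A.5).

## 5. Related Work

The closest work is Zhou et al. (2019; n.d.), which proves that Lipschitz regularization suffices and shows that one other regularizer, that of Fisher GANs, does not. For the Wasserstein loss, the gradient property was brought into the GAN literature by Gulrajani et al. (2017), following Arjovsky et al. (2017). It rests on the classical theory of transport rays (Evans and Gangbo, 1999). Farnia and Tse (2018) identify the divergences obtained by combining $f$-divergences with a Lipschitz constraint. These results start from the regularizer and derive its properties. We know of no earlier result that recovers the regularizer from the behavior of the gradients.

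Other regularizers have been analyzed individually. Milne and Nachman (2022) show that the one-sided gradient penalty computes congested transport. Asokan and Seelamantula (2023) describe the optimal discriminators of higher-order penalties. Xu et al. (2021) retain the Wasserstein gradient property under a weaker constraint imposed along lines between the two distributions. Their constraint depends on the data, as do the usual gradient penalty and the partial Lipschitz regularization of Zhou et al. (n.d.). Such regularizers are outside our theorems.

Anil et al. (2019) studied which Lipschitz functions norm-constrained networks can express. Goujon (2026) and Murari et al. (2026) prove that spectrally constrained ReLU networks of unrestricted size are dense in the 1-Lipschitz functions. Theorem 2 shows that this kind of density is necessary for a hard constraint to guide for every $N$.

Two devices in our proof are familiar from elsewhere. The spiral in Lemma 6 is a domain-of-dependence argument for a first-order differential inequality. Treating a plane as a cone with its apex at infinity is standard in the study of Voronoi diagrams (Fortune, 1987).

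## 6. Conclusion

Among data-independent regularizers satisfying (R1)–(R3), and in dimension at least two, gradients that point to real samples without fading characterize Lipschitz regularized GANs. The characterization holds separately for each number of real samples. Within this family, a different model must give up the direction or the strength of its gradients on some problem.

Our results concern optimal discriminators and say nothing about training dynamics. We leave open whether the tolerance in Theorem 3 can be independent of $N$, and which regularizers satisfy (D) alone.

## Appendix A. Proofs

We call $(x,y)$ *tight* for a 1-Lipschitz function $u$ if $u(y)-u(x)=\|y-x\|$. In that case $u$ is affine on $[x,y]$. Tightness is a closed condition on $(x,y)$.

For a finite set $S$, an *$S$-guided sequence with limit $u$* is a sequence $f_m\to u$ with two properties:

- $\kappa(f_m)\to1$;
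- $f_m$ guides Lebesgue-almost every $x\in B(0,m)$ to some point of $S$, with an error $\varepsilon_m\to0$.

A *probe* is a random vector $Z$ with a bounded, compactly supported density. By mixing two uniform laws on balls, we can make this density positive on any prescribed ball while keeping $\mathbb E\|Z\|$ as small as we wish.

Lemmas 6–9 assume $n\ge2$.

### A.1 From One Steep Segment to a Whole Cone

**Lemma 6** *Let $(f_m)$ be an $S$-guided sequence with limit $u$. Suppose $|u(y)-u(y')|<\|y-y'\|$ for distinct $y,y'\in S$. Suppose also that $S$ is a disjoint union $S_0\cup S_1$, where $|S_0|\le2$ and:*

- *near each $y\in S_1$, we have $u(x)=u(y)-\|x-y\|$;*
- *each $y\in S_0$ has a tight pair $(x_y,y)$ with $x_y\ne y$, and if $S_0=\{y,y'\}$, then $x_y-y$ is not parallel to $y-y'$.*

*Then $u(x)=\max_{y\in S}(u(y)-\|x-y\|)$ for all $x$.*

**Proof** Call $y$ a *peak* if the one-sided derivative of $u$ at $y$ is $-1$ in every unit direction. We use the following observation.

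$(\ast)$ Suppose that, along a subsequence, $f_m$ guides $x_m$ to a peak $y$ with error $\varepsilon_m$, and $x_m\to x$. Then $(x,y)$ is tight for $u$.

Indeed, (S) makes $u$ concave on $[x,y]$. The derivative at $y$ then gives $u(x)\le u(y)-\|x-y\|$, and $\kappa(u)\le1$ gives equality.

The points of $S_1$ are peaks. We show that each $y\in S_0$ is also a peak.

*Step 1: the possible targets near $y$.* There is a ball around $y$ in which, for all large $m$, no point is guided to a point of $S_1$. Otherwise $(\ast)$ would make $(y,y'')$ tight for some $y''\in S_1$, contrary to the strict inequalities. So almost every point of this ball is guided to $y$, or to the other point $y'$ of $S_0$ if there is one.

*Step 2: a differential inequality.* Put $e=(y-y')/\|y-y'\|$ and $v=(x_y-y)/\|x_y-y\|$. Fix a unit vector $\theta\ne e$. The sphere with $e$ removed is connected and contains $v$, so it contains a smooth path $\gamma\colon[0,1]\to\mathbb S^{n-1}$ from $\theta$ to $v$. If $y'$ does not exist, we omit all conditions involving it.

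As $x\to y$, the direction from $x$ to $y'$ tends to $-e$. We can therefore choose $c\in(0,1)$, $r_1\in(0,\|x_y-y\|)$ and an open neighborhood $O$ of the path in the sphere such that

$$U=\{y+r\omega:0<r<2r_1,\ \omega\in O\}$$

lies in the ball of Step 1, and

$$\Big\langle\frac{y'-x}{\|y'-x\|},\omega\Big\rangle\ge-1+c\qquad\text{for }x=y+r\omega\in U.$$

Let $\kappa_m=\kappa(f_m)$ and $w_m(x)=f_m(x)-f_m(y)+\kappa_m\|x-y\|$. This function is nonnegative. By (D), for large $m$ and almost every $x=y+r\omega\in U$, the gradient $\nabla w_m(x)$ is within $\varepsilon_m$ of

$$\xi=\|\nabla f_m(x)\|\,e_x+\kappa_m\omega,$$

where $e_x$ is the unit vector from $x$ to its target.

If the target is $y$, then $e_x=-\omega$ and $\langle\xi,\omega\rangle=\|\xi\|$. If it is $y'$, then $\langle\xi,\omega\rangle\ge c\kappa_m$ and $\|\xi\|\le2\kappa_m$. In both cases,

$$\langle\xi,\omega\rangle\ge\tfrac c2\|\xi\|.\tag{4}$$

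*Step 3: integration along a spiral.* Choose $\Lambda>(2/c)\max\|\gamma'\|$, and put

$$z(s)=y+r_1\exp(\Lambda(s-1))\,\gamma(s),\qquad 0\le s\le1.$$

Its velocity is a positive multiple of $\Lambda\gamma+\gamma'$. For all sufficiently small $\zeta\in\mathbb R^n$, the curve $z+\zeta$ lies in $U$, and its direction $\omega_\zeta(s)$ as seen from $y$ is uniformly close to $\gamma(s)$. By Eq. (4),

$$\langle\xi,\Lambda\gamma+\gamma'\rangle\ge\|\xi\|\big(\Lambda c/2-\Lambda\|\gamma-\omega_\zeta\|-\|\gamma'\|\big)\ge0.$$

By Fubini's theorem, for almost every small $\zeta$ this applies at almost every $s$. Integrating and letting $\zeta\to0$ gives

$$0\le w_m(z(0))\le w_m(z(1))+\varepsilon_m\operatorname{length}(z).$$

The point $z(1)$ lies on $[x_y,y]$, so the right side tends to zero. Hence $(z(0),y)$ is tight for $u$, and the derivative of $u$ at $y$ in direction $\theta$ is $-1$. Since $u$ is Lipschitz, this extends to $\theta=e$. Thus $y$ is a peak.

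*Step 4: conclusion.* Given any $x$, choose points $x_m\to x$ that are guided by $f_m$. Along a subsequence they have the same target $y$, and $(\ast)$ gives $u(x)=u(y)-\|x-y\|$. All the other cones lie below $u$ because $\kappa(u)\le1$. ■

### A.2 From One Cone to All Envelopes

**Lemma 7** *Let $\mathcal G$ be a set of 1-Lipschitz functions that is closed under limits and under adding constants. Assume the following.*

- ***(G1)*** *There is $g\in\mathcal G$ for which every $y\in\mathbb R^n$ has a tight pair $(x,y)$ with $x\ne y$.*
- ***(G2)*** *Let $g\in\mathcal G$ and $1\le|S|\le N$, and suppose every $y\in S$ has a tight pair $(x,y)$ for $g$ with $x\ne y$. Then there is an $S$-guided sequence with limit $u\in\mathcal G$ such that every pair $(x,y)$, $y\in S$, that is tight for $g$ is tight for $u$.*

*Then $\mathcal C_N(1)\subset\mathcal G$.*

**Proof** We show $\mathcal C_j(1)\subset\mathcal G$ by induction on $j\le N$. For $j=1$, apply (G2) to the function in (G1) with $S=\{y\}$. Lemma 6 identifies $u$ as a cone with apex $y$.

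Let $j\ge2$ and $c_i(x)=b_i-\|x-y_i\|$ for $1\le i\le j$. We must show that $\max_ic_i\in\mathcal G$. If one cone lies below another, the induction hypothesis applies. So assume

$$|b_i-b_l|<\|y_i-y_l\|\qquad(i\ne l).\tag{5}$$

*Step 1: a plane through two apexes.* For a unit vector $\theta$, consider the indices minimizing $b_i-\langle\theta,y_i\rangle$. If the minimizer were always unique, connectedness of the sphere would make it the same index $i$ for all $\theta$. Taking $\theta=(y_l-y_i)/\|y_l-y_i\|$ would then contradict Eq. (5).

So some $\theta$ has two minimizers, say $1$ and $2$. Put $\ell(x)=b_1+\langle\theta,x-y_1\rangle$. Raising the other heights by arbitrarily small amounts preserves Eq. (5), and $\mathcal G$ is closed. We may therefore assume

$$\ell(y_1)=b_1,\qquad\ell(y_2)=b_2,\qquad\ell(y_i)<b_i\quad(i\ge3).$$

The cones $x\mapsto\ell(r\theta)-\|x-r\theta\|$ converge to $\ell$ as $r\to\infty$. By induction and closedness,

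$$g=\max(\ell,c_3,\dots,c_j)\in\mathcal G.$$

By Eq. (5), $g=\ell$ near $y_1$ and $y_2$, and $g=c_i$ near $y_i$ for $i\ge3$. Apply (G2) with $S=\{y_1,\dots,y_j\}$ to obtain $u\in\mathcal G$, and put $\delta_i=u(y_i)-b_i$. Then

$$u(x)-g(x)=\delta_i\quad\text{whenever }(x,y_i)\text{ is tight for }g.\tag{6}$$

*Step 2: all the $\delta_i$ are equal.* First let $j=2$, so that $g=\ell$. The pair $(y_1-r\theta,y_1)$ is tight for every $r>0$. Hence

$$u(y_2)\le u(y_1)-r+\|y_2-y_1+r\theta\|\ \longrightarrow\ u(y_1)+b_2-b_1.$$

Thus $\delta_2\le\delta_1$, and symmetry gives equality.

Now let $j\ge3$. For $i\ge3$, the set $V_i=\{c_i\ge\ell\}$ is closed and convex, and contains $y_i$. For each $x$,

$$\lim_{r\to\infty}(c_i-\ell)(x-r\theta)=b_i-\ell(y_i)>0.$$

These sets therefore have a common point, and $V=\bigcup_{i\ge3}V_i$ is connected. On $V$, the function $g$ equals one of $c_3,\dots,c_j$ at each point. By Eq. (6), the continuous function $u-g$ takes finitely many values on $V$, so it is constant there. This gives $\delta_3=\dots=\delta_j$.

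For $i=1,2$, the ray $y_i-r\theta$ starts outside $V$ and eventually enters it. At its first point $x$ in $V$, we have $g(x)=\ell(x)$, so $(x,y_i)$ is tight for $g$. Eq. (6) gives $\delta_i=\delta_3$.

*Step 3: identification of $u$.* Subtract a constant so that $u(y_i)=b_i$ for all $i$. Then $u=c_i$ near $y_i$ for $i\ge3$. At $y_1$ and $y_2$, the function $u$ has tight segments in direction $-\theta$. This direction is not parallel to $y_1-y_2$, because

$$|\langle\theta,y_1-y_2\rangle|=|b_1-b_2|<\|y_1-y_2\|.$$

Lemma 6 with $S_0=\{y_1,y_2\}$ gives $u=\max_ic_i$. ■

### A.3 Removing the Loss Metrics

Lemmas 8 and 9 assume statement (a) and the hypotheses of Theorem 2.

**Lemma 8** *Let $\mu$ have a bounded, compactly supported density, and let $\nu$ be supported on at most $N$ points. For every $\tau>0$ and every $g$ with $\overline\Omega(g)<\infty$, there is a function $f$ that is guiding for $(\mu,\nu)$ and satisfies*

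$$\tau\Delta_{\mu,\nu}(f)-\Omega(f)\ge\tau\Delta_{\mu,\nu}(g)-\overline\Omega(g).$$

**Proof** Consider the two continuous functions of $c\in\mathbb R$ given by

$$\int\frac{d\mu}{\phi'(g+c)}\qquad\text{and}\qquad\int\frac{d\nu}{|\varphi'(g+c)|}.$$

If $g+c\ge a$ on both supports, Eq. (3) and convexity show that the first is at most the second. If $g+c\le a$ on both supports, the inequality is reversed. So for some $c$ they have a common value $1/\lambda$. Define the probability measures

$$dP_g=\frac{\lambda\,d\mu}{\phi'(g+c)},\qquad dP_t=\frac{\lambda\,d\nu}{|\varphi'(g+c)|},$$

and put $\rho=\lambda/\tau$. This is an $N$-sample problem, and its measures have the same null sets as $\mu$ and $\nu$. Let $f$ be a guiding minimizer. Convexity of the losses gives

$$L(f)-L(g+c)\ge\lambda\big(\Delta_{\mu,\nu}(g)-\Delta_{\mu,\nu}(f)\big).$$

Since $L$ is continuous under locally uniform convergence, minimality and (R1) give

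$$L(f)+\rho\Omega(f)\le L(g+c)+\rho\overline\Omega(g).$$

Combining the two inequalities proves the claim. ■

### A.4 Proof of Theorem 2

For $t\ge0$, define

$$H(t)=\sup_{\Omega(f)<\infty}\{t\kappa(f)-\Omega(f)\},$$

with $H(0)=0$.

**Lemma 9** *The function $H$ is finite. Moreover, for each $t>0$ there are functions $f_m$ and numbers $0\le q_m\le\kappa(f_m)$ such that:*

- *$tq_m-\Omega(f_m)\to H(t)$;*
- *every $z\in B(0,m)$ has a unit vector $\omega$ with $f_m(z)-f_m(z+\omega)\ge q_m$.*

**Proof** Fix $t>0$, $m\ge1$, a function $g$ with $\Omega(g)<\infty$, and a point $y$ at which $g$ is differentiable. Write $\nabla g(y)=s\theta$ with $s\ge0$ and $\|\theta\|=1$. Put $R=\|y\|+m+1$. For $0<r\le1/2$, take

$$\mu=(1-r^2)\operatorname{Unif}B(y-r\theta,r^2)+r^2\operatorname{Unif}B(y,R),\qquad\nu=\delta_y,\qquad\tau=t/r.$$

Then $\tau\Delta_{\mu,\nu}(g)\to ts$ as $r\to0$. Let $f$ be given by Lemma 8.

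By (D), the gradient of $f$ is radial and inward almost everywhere in $B(y,R)$. Since spheres are connected,

$$f(x)=f(y)-p(\|x-y\|)\quad\text{on }B(y,R),$$

with $p$ nondecreasing and $p(0)=0$. By (S), $p$ is convex. Put $q=p(r+r^2)/(r+r^2)$. Then $q\le\kappa(f)$ and $q\le p(1)\le p(R)$. Also,

$$\Delta_{\mu,\nu}(f)\le p(r+r^2)+r^2p(R).$$

Therefore

$$tq+2tr\,p(R)-\Omega(f)\ge ts-\Omega(g)-o(1).$$

The left side is at most $2tp(R)-\Omega(f)$. By (R2) with $M=3t$, this is at most $C-tp(R)$, where $C$ does not depend on $r$. So $p(R)$ stays bounded as $r\to0$, and

$$tq-\Omega(f)\ge t\|\nabla g(y)\|-\Omega(g)-o(1).\tag{7}$$

For $z\in B(0,m)$, let $\omega$ be the outward direction from $y$, or any unit vector if $z=y$. Convexity of $p$ gives

$$f(z)-f(z+\omega)\ge p(1)\ge q.$$

In particular, $q\le\operatorname{osc}_{B(0,1)}f$. Taking the supremum over $g$ and $y$ in Eq. (7) now gives

$$H(t)\le\sup_f\{t\operatorname{osc}_{B(0,1)}f-\Omega(f)\}<\infty.$$

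Finally, for each $m$, choose $g$ and $y$ within $1/m$ of the supremum $H(t)$, and then choose $r$ so small that the error in Eq. (7) is at most $1/m$. Since $tq-\Omega(f)\le H(t)$, this gives the required sequence. ■

**Proof of (a) ⇒ (b)** The function $H$ is finite, convex and nondecreasing. Define

$$h(k)=\sup_{t\ge0}\{tk-H(t)\}.$$

It has the properties listed in (b), and $\Omega\ge h\circ\kappa$. By lower semicontinuity, $\overline\Omega\ge h\circ\kappa$ as well.

Fix $t>0$ at which $H$ is differentiable with $k=H'(t)>0$. Then $h(k)=tk-H(t)$. We will use the following fact:

$$t_m\to t,\quad t_m\kappa(f_m)-\Omega(f_m)\to H(t)\quad\Longrightarrow\quad\kappa(f_m)\to k,\quad\Omega(f_m)\to h(k).\tag{8}$$

To see this, note that $(t'-t_m)\kappa(f_m)\le H(t')-H(t)+o(1)$ for every $t'>0$, and let $t'$ approach $t$ from both sides.

We apply Lemma 7 to

$$\mathcal G=\{g:\kappa(g)\le1,\ \overline\Omega(kg)\le h(k)\}.$$

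This set is closed under limits and under adding constants.

*Verification of (G1).* Take the sequence of Lemma 9. Since

$$tq_m-\Omega(f_m)\le t\kappa(f_m)-\Omega(f_m)\le H(t),$$

Eq. (8) gives $\kappa(f_m)\to k$, $q_m\to k$ and $\Omega(f_m)\to h(k)$. By the Arzelà–Ascoli theorem, a subsequence of $(f_m-f_m(0))/k$ converges to some $g\in\mathcal G$. For each $z$, compactness of the sphere gives a unit vector $\omega$ with $g(z)-g(z+\omega)\ge1$. So $(z+\omega,z)$ is tight.

*Verification of (G2).* Let $(x_i,y_i)_{i\ge1}$ be a sequence dense in the set of tight pairs $(x,y)$ for $g$ with $y\in S$ and $x\ne y$. Fix $m$ and put

$$D=\frac1m\sum_{i\le m}\|y_i-x_i\|.$$

Let $I$ be uniform on $\{1,\dots,m\}$. Let $\nu$ be the law of $y_I$, and let $\mu$ be the law of $x_I+Z$ for an independent probe $Z$. Given $\eta>0$, choose $Z$ so that $\mathbb E\|Z\|\le\eta D$ and $\mu$ has positive density on $B(0,m)$. Then $\Delta_{\mu,\nu}(g)\ge(1-\eta)D$.

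Apply Lemma 8 to $kg$ with $\tau=t/D$, and call the resulting function $f_m$. It has finite penalty, so it is Lipschitz. Put

$$\sigma_m=\sum_{i\le m}\big[\kappa(f_m)\|y_i-x_i\|-f_m(y_i)+f_m(x_i)\big].$$

Every term is nonnegative, and $\Delta_{\mu,\nu}(f_m)\le(1+\eta)D\kappa(f_m)-\sigma_m/m$. Consequently,

$$H(t)-tk\eta+\frac{t\sigma_m}{mD}\ \le\ t(1+\eta)\kappa(f_m)-\Omega(f_m)\ \le\ H(t+t\eta).$$

By continuity of $H$, we can choose $\eta=\eta_m\le1/m$ so that $\sigma_m\le1/m$. Eq. (8) gives $\kappa(f_m)\to k$ and $\Omega(f_m)\to h(k)$. A subsequence of $(f_m-f_m(0))/k$ is therefore an $S$-guided sequence with a limit $u\in\mathcal G$. Every $(x_i,y_i)$ is tight for $u$, and density proves (G2).

Lemma 7 now yields

$$\overline\Omega(u)\le h(k)\quad\text{for all }u\in\mathcal C_N(k),\ \text{ whenever }k=H'(t)>0.\tag{9}$$

The same inequality holds for $k=0$, by (R1).

*The remaining slopes.* We claim that every $k_0$ with $h(k_0)<\infty$ admits $k\ge k_0$ such that

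$$\overline\Omega\le h(k_0)\quad\text{on }\mathcal C_N(k).\tag{10}$$

This is the only step that uses (R3).

- For a hard constraint, $H(t)=tk^*$ with $k^*=\sup_{\mathcal F}\kappa$. The function $h$ is zero on $[0,k^*]$ and infinite elsewhere. Take $k=k^*$.
- For a homogeneous penalty, scaling gives $H(t)=Ct^{\alpha/(\alpha-1)}$. If $C>0$, then $H'$ takes every positive value, and $k=k_0$ works. If $C=0$, then $k_0=0$.
- For a convex penalty, fix $u\in\mathcal C_N(1)$ and put $\chi(k)=\overline\Omega(ku)$ for $k\ge0$. This function is convex and lower semicontinuous, with $\chi(0)=0$ and $\chi\ge h$. By Eq. (9), $\sup_{k\ge0}(tk-\chi(k))=H(t)$ at every point of differentiability of $H$, and hence for all $t\ge0$. The Fenchel–Moreau theorem gives $\chi=h$. Take $k=k_0$.

Now consider an $N$-sample problem and any $f$ with $h(\kappa(f))<\infty$. Choose $k$ as in Eq. (10) for $k_0=\kappa(f)$, and let $u$ be the envelope (1) of $f$ over $S_t$ with slope $k$. Since $\phi$ is increasing, $L(u)\le L(f)$. Thus

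$$\min(L+\rho\Omega)\le L(u)+\rho\overline\Omega(u)\le L(f)+\rho h(\kappa(f)).$$

The reverse inequality between the optimal values follows from $\Omega\ge h\circ\kappa$. This proves (b). ■

**Proof of the remaining statements** Assume (b), and let $f^*$ be a minimizer. It is Lipschitz and minimizes $L+\rho h\circ\kappa$. Let $u$ be its envelope over $S_t$ with slope $\kappa(f^*)$. Since $\phi$ is strictly increasing, minimality forces $u=f^*$ $P_g$-almost everywhere. This is (c).

Assume (c). Then $f^*$ is affine on $[x,y]$ with slope $\kappa(f^*)$, which gives (S). At almost every $x$, it is differentiable, and its derivative towards $y$ equals $\kappa(f^*)\ge\|\nabla f^*(x)\|$. This gives (D), and hence (a).

Finally, suppose that (a) holds for every $N$. The function $h$ constructed above does not depend on $N$. If $h(\kappa(f))<\infty$, the envelopes of $f$ with the slope in Eq. (10), taken over increasing finite sets with dense union, converge to $f$. So $\overline\Omega(f)\le h(\kappa(f))$. The reverse inequality was shown above. ■

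### A.5 Proof of Theorem 3

Suppose the theorem fails for some $n,N,\delta$. Then there are classes $\mathcal F_j$ that satisfy its hypothesis with $\varepsilon=1/j$ and violate its conclusion. The hypothesis is preserved by the rescaling $f\mapsto f(z+R\,\cdot)/R$. So we may assume that all the violating pairs of distributions lie in $B(0,1)$.

Normalize all functions by $f(0)=0$. The normalized 1-Lipschitz functions form a compact metrizable space. After passing to a subsequence, the closures of the classes $\mathcal F_j$ converge in the Hausdorff metric to a closed set. Let $\mathcal G$ consist of its elements plus constants. We verify the assumptions of Lemma 7.

*Verification of (G2).* Fix $g\in\mathcal G$ and $m$. Construct $D,\mu,\nu$ as in Section A.4, with $\eta$ so small that $3\eta mD\le1/m$. For some $j\ge m$, there is $g_j\in\mathcal F_j$ with

$$\Delta_{\mu,\nu}(g_j)\ge\Delta_{\mu,\nu}(g)-\eta D\ge(1-2\eta)D.$$

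Let $f_m\in\mathcal F_j$ be a $(1/j)$-guiding maximizer of $\Delta_{\mu,\nu}$. Since $\kappa(f_m)\le1$,

$$\sum_{i\le m}\big[\|y_i-x_i\|-f_m(y_i)+f_m(x_i)\big]\le3\eta mD\le1/m.$$

The terms are nonnegative, so $\kappa(f_m)\to1$. Any convergent subsequence is $S$-guided, and its limit lies in $\mathcal G$ and has the required tight pairs.

*Verification of (G1).* Choose $g_j\in\mathcal F_j$ and points $x_j\ne y_j$ with

$$r_j=\|y_j-x_j\|\le1/j,\qquad g_j(y_j)-g_j(x_j)\ge(1-1/j)r_j.$$

This is possible because $\sup_{\mathcal F_j}\kappa=1$ and segments can be subdivided. Take $\nu=\delta_{y_j}$, and let $\mu$ be the law of $x_j+Z$. Choose the probe so that $\mathbb E\|Z\|\le r_j/j$ and the density is positive on $B(y_j,\|y_j\|+j+1)$. A $(1/j)$-guiding maximizer $f_j$ then satisfies

$$f_j(y_j)-f_j(x_j)\ge(1-3/j)r_j.$$

Along a subsequence, the functions $(f_j(y_j+r_j\,\cdot)-f_j(y_j))/r_j$ form a $\{0\}$-guided sequence. Its limit has a tight pair $(x,0)$ with $\|x\|=1$. By Lemma 6, the limit is $-\|\cdot\|$. Therefore

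$$q_j=\min_{\|\omega\|=1}\frac{f_j(y_j)-f_j(y_j+r_j\omega)}{r_j}\longrightarrow1.$$

By continuity, (S) holds on every segment from $y_j$ inside the chosen ball. For $z\in B(0,j)$, let $\omega$ be the outward direction from $y_j$. Comparing $[z+r_j\omega,z+\omega]$ with $[y_j,y_j+r_j\omega]$ gives

$$f_j(z)-f_j(z+\omega)\ge(1-r_j)(q_j-1/j)-r_j\longrightarrow1.$$

A subsequential limit of $f_j$ therefore satisfies (G1).

By Lemma 7, $\mathcal C_N(1)\subset\mathcal G$. For each violating pair, $W_1$ is attained by an element of $\mathcal C_N(1)$. By Hausdorff convergence, some element of $\mathcal F_j$ approximates it within $o(1)$ on $B(0,1)$, up to a constant. This contradicts the gap $\delta$. ■

### A.6 Proof of Corollary 4

By Section A.4, $k=\sup_{\mathcal F}\kappa$ is finite and positive, and every minimizer of an $N$-sample problem satisfies $\Delta_{P_g,P_t}(f)=kW_1(P_g,P_t)$.

Fix $y_1^0,\dots,y_N^0$ with mutual distances greater than $4$. Fix affinely independent unit vectors $v_0,\dots,v_n$, and put $z_{il}=y_i^0+v_l$. Let $P_g$ be uniform on a ball whose interior contains all these points.

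For $(y_i,b_i)$ near $(y_i^0,0)$, let $u(x)=\max_i(b_i-k\|x-y_i\|)$. Let $T(x)$ be the first apex attaining this maximum, and let $P_t$ be the image of $P_g$ under $T$. Then

$$kW_1(P_g,P_t)=k\,\mathbb E\|T(X)-X\|,$$

because $T$ gives the upper bound and $u$ gives the lower bound. So a minimizer $f\in\mathcal F$ satisfies $f(T(x))-f(x)=k\|T(x)-x\|$ almost everywhere on the ball. It follows that $\nabla f=\nabla u$ almost everywhere there, and $f-u$ is constant on the ball.

Hence the values of the functions in $\mathcal F$ at the $N(n+1)$ points $z_{il}$ include all the vectors

$$\big(b_i-k\|z_{il}-y_i\|\big)_{i,l}.$$

At $(y_i^0,0)_i$, the Jacobian of this map is block diagonal with rows $(kv_l,1)$, so it is invertible. These vectors therefore fill an open subset of $\mathbb R^{N(n+1)}$. Apart from the line of constant vectors, they lie in a locally Lipschitz image of $\mathbb R^{p+1}$. Such an image has measure zero if $p+1<N(n+1)$, which proves the bound.

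The class $\mathcal C_N(1)$ is parametrized, up to constants, by $N$ apexes and $N-1$ relative heights. It has guiding minimizers by Section 2.2. ■

### A.7 Proof of Proposition 5

Conditions (R1)–(R3) are immediate. Each class contains a function with $\kappa=1$, so any $h$ in (b) vanishes on $[0,1]$. To disprove (b), it is therefore enough to find a problem with $\sup_{\mathcal F}\Delta<W_1$. We abbreviate $\Delta=\Delta_{P_g,P_t}$.

**1.** We have

$$\Delta(G\circ u)=(1-\varepsilon)\Delta(u)+\varepsilon\Delta(\tanh u).$$

Let $u_0$ attain $W_1$. Under an optimal plan, $u_0(y)-u_0(x)=\|y-x\|>0$ almost surely, so $\Delta(\tanh u_0)>0$. The supremum thus exceeds $(1-\varepsilon)W_1$. If $|u_m(0)|\to\infty$, then $\Delta(\tanh u_m)\to0$. Maximizing sequences are therefore locally bounded, and a maximizer $u$ exists.

Since $G$ is increasing, we may replace $u$ by its envelope over $S_t$ with slope $1$. For almost every $x$, the gradient of $G\circ u$ then points to the active apex. The slope on the segment to that apex is $G'(u)\in(1-\varepsilon,1]$. This proves (D), and (S) with error $\varepsilon$. Finally, $G(b)-G(b')<b-b'$ for $b>b'$, so integration against an optimal plan gives $\Delta(G\circ u)<W_1$.

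**2.** Replace a maximizer by $\max_{y\in S_t}(f(y)-\|A(x-y)\|)$. This function is affine on the segment from each point to its active apex, so (S) holds. For almost every $x$ and all $y\in S_t$, we have $\|A(x-y)\|<\|x-y\|$. Integration against an optimal plan gives $\sup_{\mathcal F}\Delta<W_1$.

**3.** Statement (a) for $N$ follows from Section 2.2. Now let $P_t$ be uniform on $N+1$ points with mutual distances greater than $2$, and let $P_g$ be uniform on the union of their unit balls. Sending each ball to its center is optimal, as the function $-\operatorname{dist}(\cdot,S_t)$ shows.

If $\sup_{\mathcal F}\Delta=W_1$, then a limit $f$ of a normalized maximizing sequence equals $f(y)-\|x-y\|$ on each of these balls. Along a subsequence, each of the $N$ cones either converges or tends to $-\infty$. So $f$ is a maximum of at most $N$ concave functions. At each of the $N+1$ centers, one of them has a strict local maximum. A concave function has at most one strict local maximum, a contradiction.

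**4.** Replace a maximizer by

$$\max_{y\in S_t}\big(f(y)-(y-x)_+-\tfrac12(x-y)_+\big).$$

This function belongs to $\mathcal F$, is again a maximizer, and increases affinely from each point to its active apex. So it is guiding. For $P_t=\delta_0$ and $P_g$ uniform on $[0,1]$, we have $\sup_{\mathcal F}\Delta=W_1/2$. ■

## References

Cem Anil, James Lucas, and Roger Grosse. Sorting out Lipschitz function approximation. In *ICML*, 2019.

Martin Arjovsky, Soumith Chintala, and Léon Bottou. Wasserstein generative adversarial networks. In *ICML*, 2017.

Siddarth Asokan and Chandra Sekhar Seelamantula. Data interpolants – that's what discriminators in higher-order gradient-regularized GANs are. arXiv:2306.00785, 2023.

Lawrence C. Evans and Wilfrid Gangbo. Differential equations methods for the Monge–Kantorovich mass transfer problem. *Memoirs of the American Mathematical Society*, 137(653), 1999.

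Farzan Farnia and David Tse. A convex duality framework for GANs. In *NeurIPS*, 2018.

Steven Fortune. A sweepline algorithm for Voronoi diagrams. *Algorithmica*, 2:153–174, 1987.

Ian Goodfellow, Jean Pouget-Abadie, Mehdi Mirza, Bing Xu, David Warde-Farley, Sherjil Ozair, Aaron Courville, and Yoshua Bengio. Generative adversarial nets. In *NeurIPS*, 2014.

Alexis Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

Ishaan Gulrajani, Faruk Ahmed, Martin Arjovsky, Vincent Dumoulin, and Aaron Courville. Improved training of Wasserstein GANs. In *NeurIPS*, 2017.

Edward J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

Tristan Milne and Adrian Nachman. Wasserstein GANs with gradient penalty compute congested transport. In *COLT*, 2022.

Davide Murari, Takashi Furuya, and Carola-Bibiane Schönlieb. Universal approximation by 1-Lipschitz networks: The vector-valued case. arXiv:2612.03560, 2026.

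Cédric Villani. *Optimal Transport: Old and New*. Springer, 2008.

Minkai Xu, Zhiming Zhou, Guansong Lu, Jian Tang, Weinan Zhang, and Yong Yu. Towards generalized implementation of Wasserstein distance in GANs. In *AAAI*, 2021.

Zhiming Zhou, Jiadong Liang, Yuxuan Song, Lantao Yu, Hongwei Wang, Weinan Zhang, Yong Yu, and Zhihua Zhang. Lipschitz generative adversarial nets. In *ICML*, 2019.

Zhiming Zhou, Jiadong Liang, Yong Yu, and Zhihua Zhang. Understanding the effectiveness of Lipschitz regularization in the discriminator of generative adversarial nets. Manuscript, n.d.
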